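# The Recovery Threshold for AntiBenford Subgraphs in Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Tsourakakis proposed searching a transaction network for dense groups of accounts whose mutual payments violate Benford's first-digit law. They showed that such groups are unlikely to arise by chance, and gave a heuristic for finding them. We study the question that their work leaves open:

> On a given network, how strongly must a hidden group deviate from Benford's law before an efficient algorithm can name its members?

We show that the answer is governed by one graph parameter, the largest value $\sigma^\star$ of $a(1+\log(b/a))$ over the $(a,b)$-cores of the network. On every graph, a parameter-free algorithm running in $O((n+m)\log\log n)$ time exactly recovers any statistically significant group whose members each have an expected surplus of $C\sqrt{\sigma^\star}$ payments with some common first digit. Conversely, every graph with $\sigma^\star\ge C\log^4 n$ can hide a group with surplus $c\sqrt{\sigma^\star}$ that exhaustive search recovers, but that polynomials of degree $c\sigma^\star/\log^4 n$ cannot estimate nontrivially. Here $c$ and $C$ are absolute constants. For worst-case digits, we show that the optimal approximation ratio for the average $\chi^2$ objective is $n^{1/2\pm o(1)}$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

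## 1 Introduction

According to Benford's law, a naturally occurring amount begins with digit $i$ with probability $p_i=\log_{10}(1+1/i)$. Auditors treat departures from this law as a warning sign. Chen and Tsourakakis [6] brought the test to networks. They proved that if the digits on the edges of an $n$-node graph are independent and Benford, then with high probability no subgraph of average degree $C\varepsilon^{-2}\log n$ or more deviates by $\varepsilon$. Their algorithm scores every node, reweights the edges by these scores, and extracts a densest subgraph. It finds interesting structures in Ethereum data, but its guarantee concerns only the reweighted density. It does not say when an anomaly that is present will be found. That is the problem we address.

> **Problem 1 (informal).** We are given an arbitrary graph with a digit on each edge. The digits are Benford, except that inside an unknown set $S$ some digit is over-represented. How large must the surplus at each member of $S$ be for $S$ to be recovered efficiently?

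On the complete graph this is a version of the planted clique problem, and the known algorithms need a surplus of order $\sqrt n$. Transaction networks look very different. Their degrees span many orders of magnitude, and a hub can bury its surplus among its ordinary payments. A score computed from all the edges at a node $v$ is informative only when the surplus is of order $\sqrt{\deg(v)}$. We show that degrees are the wrong scale, and identify the right one.

Our contributions are as follows.

- **Skew core numbers.** We introduce a variant $\sigma(v)$ of the core number, with maximum $\sigma^\star$. It equals $d$ on a $d$-regular graph and $a(1+\log(b/a))$ on $K_{a,b}$ with $a\le b$. It is at most $1+\log n$ on a tree, whatever the degrees.

- **An algorithm for every graph.** Exhaustive search recovers any significant group (Theorem 1). If each member $v$ also has surplus $C\sqrt{\sigma(v)}$, then near-linear time suffices (Theorem 2). The group may have any size and shape, and the algorithm is told nothing about it.

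- **A matching lower bound on the same graph.** Every graph with $\sigma^\star\ge C\log^4n$ carries a significant random group with surplus $c\sqrt{\sigma^\star}$ on which low-degree polynomials fail (Theorem 3). So the gap familiar from planted clique appears in every sufficiently dense network, and its location is determined up to a constant.

- **Worst-case digits.** The objective of [6] can be approximated within $O(\sqrt n\log n)$, and the exponent $1/2$ is optimal unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 4).

Theorem 3 is unconditional for low-degree polynomials. For general polynomial-time algorithms it is evidence of hardness, not a proof. We have not optimized constants.

Section 2 reviews related work, Section 3 gives the model and the algorithm, and Section 4 proves the lower bounds.

## 2 Related Work

**Dense subgraph discovery.** Let $e(T)$ be the number of edges induced by $T$, and let $\rho^\star=\max_T e(T)/|T|$. Greedy peeling approximates $\rho^\star$ within a factor of two [5] and underlies fraud detectors such as Fraudar [10]. With negative edge weights the problem is NP-hard [21]. Cores with two different degree thresholds are a standard primitive [15], and maximizing the product of the thresholds approximates the directed densest subgraph [16]. We maximize a different function of the two thresholds.

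**Hidden sets.** Alon, Krivelevich and Sudakov [2] find planted cliques of size $c\sqrt n$. Dekel, Gurel-Gurevich and Peres [7] find cliques of size $C\sqrt n$ in linear time by repeated filtering, and our amplification phase adapts their idea.

The closest earlier work is that of Deshpande and Montanari [8], who pose the hidden set problem on a general background graph. They give a sharp analysis of message passing on complete graphs, and of local algorithms on regular, locally tree-like graphs with a random hidden set. Rectangular matrices are treated in [9]. These results give explicit constants on special graphs. Ours hold up to constants on all graphs, and our algorithm allows a worst-case hidden set.

Other generalizations plant an arbitrary pattern in an Erdős–Rényi graph [12], or add a random clique to an arbitrary unlabeled graph [1]. Mardia, Verchand and Wein [17] determine how many non-adaptive queries a low-degree test needs to detect a random clique. We know of no earlier result that locates the recovery threshold for each individual background graph.

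**Low-degree polynomials.** Schramm and Wein [19] introduced low-degree lower bounds for estimation, and Sohn and Wein [20] made them sharp on the complete graph. Our Lemma 3 adapts the dual certificate of [20] to general graphs and nonuniform priors. Its hypothesis has the form of the Kotecký–Preiss condition [14]. Low-degree bounds match the best known algorithms for many planted problems, although they can mislead on specially constructed ones [4].

**Theoretical preliminaries.** Graphs are simple and undirected, with $n$ nodes and $m$ edges, and $n$ is large. Logarithms are natural. "With high probability" (whp) means with probability $1-O(n^{-2})$.

If $X$ is a sum of independent $[0,1]$-valued variables, the Chernoff bounds give

$$\Pr[X\ge 2\,\mathbb EX+s]\le \mathrm e^{-s},\qquad \Pr[X\le \mathbb EX/2]\le \mathrm e^{-\mathbb EX/8}.\tag{1}$$

Unless stated otherwise, we use the first bound with $s=5\log n$.

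We also use the Azuma–Hoeffding inequality. If the increments of a martingale $M$ lie in intervals of lengths $c_i$ determined by the past, then $\Pr[M_{\rm end}-M_0\ge t]\le\exp(-2t^2/\sum c_i^2)$.

## 3 AntiBenford Rings

Fix a graph $G=(V,E)$. Let $Z_e$ be the first digit on edge $e$, and let $d_T(v)$ be the number of neighbors of $v$ in $T$. Throughout, $C_0$ is a sufficiently large absolute constant.

**Definition 1 (ring).** A *ring* consists of a set $S\subseteq V$, a digit $j$, and a *bias* $\varepsilon_e\ge0$ on each edge inside $S$. The digits $Z_e$ are independent. An edge inside $S$ may have any law with $\Pr[Z_e=j]=p_j+\varepsilon_e$. All other edges are Benford, and for them we set $\varepsilon_e=0$.

The *weight* of an edge set $F$ is $\varepsilon(F)=\sum_{e\in F}\varepsilon_e$. The *surplus* of a member $v$ is $W_v=\sum_{e\ni v}\varepsilon_e$. The ring is *significant* if

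$$W_v^2\ge C_0\,d_S(v)\log n>0\qquad\text{for every }v\in S.$$

When all biases equal $\varepsilon$, significance means that $G[S]$ has minimum degree at least $C_0\varepsilon^{-2}\log n$. This is the scale of the concentration theorem in [6]. In general, significance implies $d_S(v)\ge W_v\ge C_0\log n$.

For the digit $j$ under consideration, write $\xi_e=\mathbf 1[Z_e=j]-p_j$. An edge set $F$ *passes at threshold $\tau$* if it is nonempty and $\sum_{e\in F}\xi_e\ge\sqrt{\tau|F|}$.

**Lemma 1.** *Let $F$ be a fixed edge set. In (ii) and (iii), $j$ is the digit of the ring.*

(i) *If all edges of $F$ are Benford, then $F$ passes with probability at most $\mathrm e^{-2\tau}$.*

(ii) *If $\varepsilon(F)^2\ge4\tau|F|>0$, then $F$ fails with probability at most $\mathrm e^{-2\tau}$.*

(iii) *Let $F'$ contain each edge of $F$ independently with probability $f$. If $f\varepsilon(F)^2\ge48\tau|F|>0$, then $F'$ fails with probability at most $3\mathrm e^{-2\tau}$.*

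*Proof.* Parts (i) and (ii) are Hoeffding's inequality. In (iii) we have $f|F|\ge f\varepsilon(F)\ge48\tau$. By (1), except with probability $2\mathrm e^{-6\tau}$, we have $\varepsilon(F')\ge f\varepsilon(F)/2$ and $|F'|\le3f|F|$. Then (ii) applies to $F'$. ∎

Significance is enough if computation is free. Call a set $T$ *flagged* if, for some digit, the edges from each $v\in T$ into $T$ pass at threshold $\tau=6\log n$.

**Theorem 1.** *For every graph and every significant ring, whp $S$ is the unique largest flagged set.*

*Proof.* By Lemma 1(ii), $S$ is flagged whp. Consider $T\ne S$ with $|T|\ge|S|$, and put $s=|T\setminus S|\ge1$. Since $|S\setminus T|\le s$, there are at most $n^{3s}$ such sets for each $s$. If $T$ is flagged, then

$$\sum_{v\in T\setminus S}d_T(v)^{-1/2}\sum_{u\in T:\,uv\in E}\xi_{uv}\ \ge\ s\sqrt\tau .$$

The left side involves only Benford edges. Each edge appears at most twice, so the squared coefficients sum to at most $2s$. The inequality therefore has probability at most $\mathrm e^{-\tau s}=n^{-6s}$. Take a union bound over $s$, $T$ and the digit. ∎

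The cost of computation is measured by the following parameter.

**Definition 2 (skew core number).** Let $0<a\le b$ be real. An *$(a,b)$-core* is a pair of nonempty, possibly overlapping, node sets $(X,Y)$ such that each node of $X$ has at least $a$ neighbors in $Y$, and each node of $Y$ has at least $b$ neighbors in $X$. Its *value* is $a(1+\log(b/a))$. We let $\sigma(v)$ be the largest value of a core with $v\in X\cup Y$, or $0$ if there is none, and put $\sigma^\star=\max_v\sigma(v)$.

The value is nondecreasing in both $a$ and $b$, so the maxima are attained at integers. Since $X\cup Y$ induces minimum degree at least $a$, the usual core number $\kappa(v)$ satisfies

$$\kappa(v)\le\sigma(v)\le\kappa(v)(1+\log n).$$

In particular, $\rho^\star\le\sigma^\star\le2\rho^\star(1+\log n)$.

**Theorem 2.** *There is a randomized algorithm, running in time $O((n+m)\log\log n)$ and given only $G$ and the digits, with the following guarantees for every graph and every ring. Whp its output is a subset of $S$. If the ring is significant and*

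$$W_v\ge\sqrt{C_0\,\sigma(v)}\qquad\text{for every }v\in S,$$

*then whp its output is exactly $S$.*

The algorithm rests on a decomposition of the graph. Let $\mathcal K=\{1,2,4,\dots,K\}$, where $K$ is the least power of two with $K\ge\log n$.

**Lemma 2.** *In time $O((n+m)\log\log n)$ one can orient the edges and give each arc a level in $\mathcal K$ so that, for all $v$ and all $k\in\mathcal K$:*

- *at most $\sigma(v)$ arcs leave $v$, and at most $2\sigma(v)/k$ of them have level at least $k$;*
- *at most $3^k\sigma(v)$ arcs of level $k$ enter $v$.*

*Proof.* Repeatedly delete a node of minimum degree, orienting its remaining edges away from it. At most $\kappa(v)\le\sigma(v)$ arcs leave $v$.

Next make a left and a right copy of each node, and join left $u$ to right $v$ whenever $uv\in E$. For a ratio $R\ge1$, give a left copy the key "current degree" and a right copy the key "current degree divided by $R$". Repeatedly delete a copy of minimum key, and let it *take* its remaining edges. With two bucket queues this needs linear time.

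If a copy of $v$ is deleted with key $t>0$, then the copies present just before the deletion form a $(t,tR)$-core. So the left copy of $v$ takes at most $\sigma(v)/(1+\log R)$ edges, and the right copy takes at most $R\sigma(v)$. If $R\ge n$, then right keys are below $1$, and left copies take nothing.

Run this procedure with $R=3^k$ for each $k\in\mathcal K$. The level of $u\to v$ is the least $k$ for which right $v$ takes the edge to left $u$. It exists because $3^K\ge n$, and the bound on entering arcs follows. For $k\ge2$, every arc of level at least $k$ leaving $u$ is taken by left $u$ at ratio $3^{k/2}$. There are at most $2\sigma(u)/k$ such arcs. ∎

**Algorithm.** An arc of high level may point to a large hub, but its tail has few arcs of that level and can test them accurately. One round of such tests removes almost all the noise from the hubs. We then filter repeatedly until part of the ring is isolated, and grow that part to the whole ring.

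We run Algorithm 1 for each of the nine digits and return the union of the outputs.

> **Algorithm 1** (for digit $j$)
>
> 0. Apply Lemma 2. Independently give each edge $uv$ one of four equally likely marks: *prune*, *complete*, *owned by $u$*, *owned by $v$*.
> 1. **Prune.** For each node $u$ and each $k\in\mathcal K$, test at threshold $2k$ the prune-marked arcs of level at least $k$ leaving $u$. An arc of level $k$, whatever its mark, *survives* if its tail passed at some level $k'\ge k$.
> 2. **Amplify.** Let $U_0=V$ and $\tau_t=2^t$. Let $J$ be least with $\tau_J\ge2\log n$, and let $f_t=(1/\tau_t+\tau_t/\tau_J)/32$. In round $t=1,\dots,J$, each node $v$ draws each undrawn edge that it owns, independently with probability $f_t$. It joins $U_t$ if the set of newly drawn edges that survive and lead to $U_{t-1}$ passes at threshold $\tau_t$.
> 3. **Complete.** Put $U_J$ in a queue, and give every other node an empty list $L_v$. When $u$ leaves the queue, process each complete-marked edge $uv$ such that $v$ has never been queued: append it to $L_v$, and queue $v$ if $L_v$ now passes at threshold $3\log n$. Return all nodes that were ever queued.

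*Proof of Theorem 2.* With running sums, each phase and each of the $O(\log\log n)$ rounds takes linear time. The three phases read disjoint sets of digits. In phases 2 and 3 no digit is read twice. In phase 1, and in each round of phase 2, the outcomes at different nodes are independent given the past.

*Step 1: no false positives.* Every edge at a non-member is Benford, so a non-member joins $U_J$ with probability at most $\mathrm e^{-2\tau_J}\le n^{-4}$.

For the digit of the ring, the successive sums $\sum_{e\in L_v}(\xi_e-\varepsilon_e)$ form a martingale. If $v\notin S$, this is true for every digit. Apply Azuma–Hoeffding and a union bound over $v$ and $|L_v|$. Whp, every nonempty list of this kind satisfies at all times

$$\Big|\sum_{e\in L_v}(\xi_e-\varepsilon_e)\Big|<\sqrt{3|L_v|\log n}.\tag{2}$$

Hence no non-member is ever queued. From now on we consider the digit of the ring and assume both hypotheses of the theorem.

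*Step 2: a self-supporting part of the ring.* This step is deterministic. Put $r_v=W_v/12$. For $u\in S$, let $k(u)$ be the largest $k\in\mathcal K$ such that the arcs of level at least $k$ leaving $u$ weigh at least $r_u$. If there is no such $k$, let $k(u)=0$.

Start from the arcs of positive weight. For each $u$, discard the arcs leaving $u$ with level above $k(u)$, and charge their weight, which is less than $r_u$, to $u$. Then repeat the following while possible: if the remaining arcs leaving some $v$, or those entering it, have total weight in $(0,r_v)$, discard them and charge their weight to $v$. Each member $v$ is charged less than $3r_v$ in total.

Let $F^*$ be the set of remaining arcs, and let $A$ be the set of their heads. If $\emptyset\ne T\subseteq S\setminus A$, then all the weight inside $T$ has been charged to nodes of $T$. That weight is therefore less than $\sum_{v\in T}W_v/4$, and some $v\in T$ has more than half of its surplus on edges to $S\setminus T$.

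Starting from $T=S\setminus A$ and removing such nodes one at a time, we obtain an order $v_1,v_2,\dots$ of $S\setminus A$ with the following property. The set $Q_i$ of edges from $v_i$ to $A\cup\{v_1,\dots,v_{i-1}\}$ weighs at least $W_{v_i}/2$.

Now consider these $O(n)$ fixed edge sets:

- for each tail $u$ of $F^*$, the arcs of $F^*$ leaving $u$, and separately all arcs of level at least $k(u)$ leaving $u$;
- for each $v\in A$, the arcs of $F^*$ entering $v$;
- the sets $Q_i$.

Each weighs at least $r_v\ge(C_0/12)\log n$, where $v$ is its associated node. By (1), whp each of the marks *prune*, *complete* and *owned by $v$* receives at least one eighth of the weight of each set. Fix such marks.

*Step 3: pruning.* A non-member passes at some level $k'\ge k$ with probability at most $2\mathrm e^{-4k}$. So the expected number of surviving arcs entering $v$ from non-members is at most $\sum_k2\mathrm e^{-4k}3^k\sigma(v)\le\sigma(v)$. These arcs have distinct tails and survive independently. Adding the arcs that leave $v$, we get whp, for all $v$,

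$$\#\{\text{surviving edges from }v\text{ to }V\setminus S\}\le3\sigma(v)+5\log n.\tag{3}$$

Let $u$ be a tail of $F^*$. Its test at level $k(u)$ uses a set of weight at least $W_u/96$ and size at most $2\sigma(u)/k(u)$. Since $(W_u/96)^2\ge16\sigma(u)$, Lemma 1(ii) shows that it fails with probability at most $\mathrm e^{-4}$. Let $B$ be the set of tails $u$ that pass this test. Every arc of $F^*$ with its tail in $B$ survives.

For $v\in A$, let $F_v$ consist of the arcs of $F^*$ that enter $v$ from $B$ and are owned by $v$. For $v\in B\setminus A$, let $F_v$ consist of the arcs of $F^*$ that leave $v$ and are owned by $v$. In both cases $F_v$ consists of surviving edges inside $A\cup B$. By (1), whp

$$\varepsilon(F_v)\ge r_v/16=W_v/192\qquad\text{for all }v\in A\cup B.$$

*Step 4: amplification.* We show by induction that whp, before round $t$, every $v\in A\cup B$ satisfies:

(a) the undrawn edges of $F_v$ leading to $U_{t-1}$ weigh at least $\varepsilon(F_v)/2$;

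(b) at most $12\sigma(v)/\tau_t^2+10\log n$ surviving edges lead from $v$ to $U_{t-1}\setminus S$.

For $t=1$, part (a) is trivial and part (b) follows from (3).

Suppose both hold before round $t$. Let $F$ be the set of undrawn surviving edges that $v$ owns and that lead to $U_{t-1}$. Then $\varepsilon(F)\ge W_v/384$ and $|F|\le2d_S(v)+12\sigma(v)/\tau_t^2$. The two hypotheses, together with $\tau_J<4\log n$, give

$$\tau_t|F|\le\frac{W_v^2}{C_0}\Big(\frac{2\tau_t}{\log n}+\frac{12}{\tau_t}\Big)\le\frac{384f_tW_v^2}{C_0}.$$

For large $C_0$, Lemma 1(iii) applies. So $v\notin U_t$ with probability at most $3\mathrm e^{-2\tau_t}<1/16$.

By (1), whp the edges of $F_v$ leading to nodes outside $U_t$ weigh at most $\varepsilon(F_v)/4$. Since $\sum_tf_t<3/32$, whp the edges of $F_v$ that are ever drawn also weigh at most $\varepsilon(F_v)/4$. This gives (a) for the next round.

A non-member joins $U_t$ with probability at most $\mathrm e^{-2\tau_t}\le\tau_{t+1}^{-2}$. So (1) and (3) give (b) for the next round.

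In the last round, each $v\in A$ fails with probability at most $3n^{-4}$. The induction involves $O(n\log\log n)$ bad events, each of probability $O(n^{-4})$. Hence $A\subseteq U_J$ whp.

*Step 5: completion.* Suppose that some member is never queued, and let $v=v_i$ be the first such member in the order of Step 2. At termination, $L_v$ contains every complete-marked edge of $Q_i$, so $\varepsilon(L_v)\ge W_v/16$. By Step 1, $|L_v|\le d_S(v)$. Significance gives $\varepsilon(L_v)\ge2\sqrt{3|L_v|\log n}$. By (2), $L_v$ passes, a contradiction. ∎

## 4 Lower Bounds

### 4.1 Setup

An estimator has *degree at most $D$* if it is a sum of functions that each depend on the digits of at most $D$ edges. These functions may depend arbitrarily on $G$ and on the distribution of the ring.

A random ring is *hidden from degree $D$* if, for every node $v$ and every such estimator $f$,

$$\mathbb E\big(f-\mathbf 1[v\in S]\big)^2\ge\Big(1-\frac1{\log n}\Big)\Pr[v\in S].$$

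The zero estimator has error $\Pr[v\in S]$. So at no node does a degree-$D$ estimator improve appreciably on ignoring the data.

Our random rings have the following form. Fix a subgraph $H$ of $G$ and a digit law $q\ne p$. Each node $v$ joins $S$ independently with probability $\alpha_v<1$. Edges of $H$ with both ends in $S$ have law $q$, and all other edges are Benford. Let $\delta^2=\sum_i(q_i-p_i)^2/p_i$.

In the applications, $q$ raises digit 1 to probability $p_1+\varepsilon$ and scales down the other digits proportionally. Then $\delta^2=\varepsilon^2/(p_1(1-p_1))\le5\varepsilon^2$.

**Lemma 3.** *Let $z_v=\delta^2\mathrm e^{\delta\sqrt{2D}}\alpha_v^2/(1-\alpha_v)$. Suppose that numbers $\theta_v\ge0$ satisfy*

$$\sum_{u:\,uv\in H}z_u\mathrm e^{\theta_u}\le\theta_v\qquad\text{for all }v.\tag{4}$$

*Then every node $r$ and every estimator $f$ of degree at most $D$ satisfy*

$$\mathbb E\big(f-\mathbf 1[r\in S]\big)^2\ge\alpha_r\Big(1-\frac{\alpha_r\mathrm e^{\theta_r}}{1-\alpha_r}\Big).$$

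*Proof.* Write $x_v=\mathbf 1[v\in S]$. Extend $\phi_0=1$ and $\phi_1=(q/p-1)/\delta$ to an orthonormal basis $\phi_0,\dots,\phi_8$ of $L^2(p)$. Under $q$, the function $\phi_1$ has mean $\delta$, and $\phi_2,\dots,\phi_8$ have mean zero. The estimators of degree at most $D$ are spanned by the products $\Phi_g=\prod_e\phi_{g(e)}(Z_e)$, where $g:E\to\{0,\dots,8\}$ is nonzero on at most $D$ edges.

Let $F$ range over the connected subgraphs of $H$ that contain $r$ and have at most $D$ edges, including the single node $r$. Define

$$\Psi=\sum_F\Psi_F,\qquad \Psi_F=\prod_{v\in V(F)}\frac{\alpha_v(1-x_v)}{1-\alpha_v}\prod_{e\in E(F)}\delta\,\phi_1(Z_e).$$

We claim that $\mathbb E[\Psi\Phi_g]=\mathbb E[x_r\Phi_g]$ for every such $g$.

Condition on $x$ vanishing on $V(F)$. The edges meeting $V(F)$ are then independent and Benford, and they are independent of the other edges, whose joint law is unchanged. So $\mathbb E[\Psi_F\Phi_g]=0$ unless $F$ is the component of $r$ in the support of $g$, and $g=1$ on $E(F)$. In that case

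$$\mathbb E[\Psi_F\Phi_g]=\delta^{|E(F)|}\Big(\prod_{v\in V(F)}\alpha_v\Big)\,\mathbb E\Phi_{g'},$$

where $g'$ is $g$ with this component removed.

On the other hand, $\mathbb E[\Phi_g\mid x]$ is the product of $\delta x_ux_v\mathbf 1[uv\in H,\ g(uv)=1]$ over the edges $uv$ in the support of $g$. So $\mathbb E[x_r\Phi_g]$ has the same value when the component of $r$ lies in $H$ and $g=1$ on it, and is zero otherwise. This proves the claim. Consequently,

$$\mathbb E(f-x_r)^2=\mathbb Ef^2-2\,\mathbb E[f\Psi]+\alpha_r\ge\alpha_r-\mathbb E\Psi^2.$$

Conditioning on $x$ vanishing on $V(F)\cup V(F')$ shows that distinct terms $\Psi_F,\Psi_{F'}$ are orthogonal. Hence

$$\mathbb E\Psi^2=\sum_F\delta^{2|E(F)|}\prod_{v\in V(F)}\frac{\alpha_v^2}{1-\alpha_v}.$$

A subgraph $F$ with $s+1$ nodes consists of a spanning tree and at most $D$ further edges, chosen among at most $s^2/2$ pairs. Since $i!\le D^i$ for $i\le D$, these choices contribute a factor of at most

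$$\sum_{i\le D}\frac{(\delta^2s^2/2)^i}{i!}\le\sum_{i\ge0}\frac{(D\delta^2s^2/2)^i}{(i!)^2}\le\mathrm e^{s\delta\sqrt{2D}}.$$

Therefore $\mathbb E\Psi^2\le\frac{\alpha_r^2}{1-\alpha_r}\sum_T\prod_{v\in V(T)\setminus\{r\}}z_v$, where $T$ ranges over the subtrees of $H$ containing $r$.

Let $t_v^{(h)}$ be the corresponding sum over trees rooted at $v$ of height at most $h$. Then $t_v^{(0)}=1$ and $t_v^{(h+1)}\le\prod_{u:\,uv\in H}(1+z_ut_u^{(h)})$. By (4) and induction, $t_v^{(h)}\le\mathrm e^{\theta_v}$ for all $h$. ∎

For example, let $H=G$ be $d$-regular, with $\alpha_v=\alpha=o(1)$, $\theta_v=1$ and $D=o(\delta^{-2})$. Then (4) reads $\delta^2\alpha^2d\le(1-o(1))/\mathrm e$. So the constant $1/\mathrm e$ of [8, 20] is a low-degree barrier on every regular graph.

### 4.2 Every network hides a ring

**Theorem 3.** *There are absolute constants $c,C>0$ such that every graph with $\sigma^\star\ge C\log^4n$ has a random ring with the following properties.*

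(a) *Whp it is nonempty and significant, and $W_v\ge c\sqrt{\sigma^\star}$ for every $v\in S$.*

(b) *It is hidden from degree $c\sigma^\star/\log^4n$.*

By Theorem 1, exhaustive search recovers this ring. By Theorem 2, every significant ring with a surplus larger by a constant factor is recovered in near-linear time.

To construct the ring we need a regular piece of the graph. Passing to a nearly regular subgraph, as in [18], can cost a logarithmic factor. We avoid that loss by letting the hub degrees vary over a wide window. The fact that no core has value above $\sigma^\star$ will show that a constant number of windows suffices.

**Lemma 4.** *Let $\eta=10^{-4}$, and let $G$ have an edge. There are numbers $a,k,\mu$ with*

$$1\le k\le1+\log n,\qquad ak\ge\sigma^\star/3,\qquad0<\mu\le4\mathrm e^{1-k},$$

*and a nonempty bipartite subgraph $H$, with sides $X$ and $Y$, for which the following holds. Put $w=\mu$ on $X$, $w=1$ on $Y$, and $w=0$ elsewhere. Let $h(v)=\sum_{u:\,uv\in H}w_u$ and $\ell(v)=\sum_{u:\,uv\in E}w_u$. Then:*

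(i) *$h\le a$ on $X$, and $h\le a\mathrm e^{k/2}$ on $Y$;*

(ii) *$h(v)\ge\eta a$ and $\ell(v)\le3k\,h(v)/\eta$ for every $v\in X\cup Y$.*

*Proof.* Let $e(P,Q)$ count the ordered adjacent pairs in $P\times Q$. If $G$ has no $(a',b')$-core, then

$$e(P,Q)\le a'|P|+b'|Q|\qquad\text{for all }P,Q.\tag{5}$$

Indeed, we can repeatedly remove from $P$ a node with fewer than $a'$ neighbors in $Q$, or from $Q$ a node with fewer than $b'$ neighbors in $P$, until one side is empty.

*Choosing the scale.* Take an $(a,b)$-core $(X_0,Y_0)$ of value $\sigma^\star=ak_0$, where $a,b$ are integers and $k_0=1+\log(b/a)$.

If $k_0<3$, replace both $X_0$ and $Y_0$ by their union. If $k_0\ge3$, then a $(2a,b/2)$-core would have value $2a(k_0-\log4)>\sigma^\star$. So (5) gives $b|Y_0|\le2a|X_0|+b|Y_0|/2$, that is, $|X_0|/|Y_0|\ge b/(4a)$.

Put $R=|X_0|/|Y_0|$ and $k=1+\log R$. In both cases $R\ge1$, $ak\ge\sigma^\star/3$, and each node of $X_0$ has at least $a$ neighbors in $Y_0$.

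*Choosing a window.* Select exactly $a$ arcs from each node of $X_0$ into $Y_0$, for a total of $M=a|X_0|$ arcs. Heads of in-degree below $aR/4$ receive at most $M/4$ arcs.

There are at most $M/(a\mathrm e^{24k})$ heads of in-degree above $a\mathrm e^{24k}$. An $(a/8,\,a\mathrm e^{24k}/8)$-core would have value above $3ak\ge\sigma^\star$. So by (5), these heads also receive at most $M/4$ arcs.

The remaining in-degrees are covered by 52 windows $[\beta,\beta\mathrm e^{k/2}]$ with $\beta\ge aR/4$. The heads in some window receive at least $M/104$ arcs, and there are at most $M/\beta$ of them. Color the nodes red or blue at random, and keep those of these arcs that go from red to blue. For some coloring, this gives a bipartite graph with at least $M/416$ edges.

Set $\mu=a/\beta\le4\mathrm e^{1-k}$. Property (i) holds for this graph and for all its subgraphs.

*Cleaning.* Define $w$ and $\ell$ from this bipartite graph, and keep them fixed during the cleaning. We have

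$$\Lambda:=\sum_vw_v\le\mu|X_0|+M/\beta=2\mu M/a.$$

The *mass* of the bipartite graph is the sum of $w_xw_y$ over its edges. It is at least $\mu M/416\ge a\Lambda/832$. Since $w\le4$ and $G$ has an orientation with out-degrees at most $\sigma^\star$,

$$\sum_vw_v\ell(v)=2\sum_{uv\in E}w_uw_v\le8\sigma^\star\Lambda.$$

Repeatedly delete any node $v$ whose current $h(v)$ is below $\eta a(1+\ell(v)/\sigma^\star)$. Each deletion removes mass $w_vh(v)$, so the total loss is at most $9\eta a\Lambda<a\Lambda/832$. A nonempty graph $H$ therefore remains, and it satisfies (ii) because $\sigma^\star\le3ak$. Setting $w=0$ on the deleted nodes only decreases $\ell$. ∎

*Proof of Theorem 3.* Take $H$ from Lemma 4. Let $c_1\le1/11$ be a small constant, and set

$$\gamma=\frac{c_1}{\log n},\qquad\alpha_v=\gamma w_v,\qquad\varepsilon=\frac1{25\gamma}\sqrt{\frac ka}.$$

Since $k\le2\log n$ and $a\ge\sigma^\star/(3k)$, we have

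$$\frac1{10\varepsilon^2}\ge\frac{5c_1^2\sigma^\star}{\log^4n},\qquad\gamma a\ge\frac{c_1\sigma^\star}{6\log^2n}.$$

For large $C$, it follows that $\varepsilon\le1/2$ and $\eta\gamma a\ge40\log n$.

(a) By (1) and Lemma 4(ii), whp each $v\in X\cup Y$ has at least $\gamma h(v)/2$ $H$-neighbors in $S$, and

$$d_S(v)\le2\gamma\ell(v)+5\log n\le7\gamma k\,h(v)/\eta.$$

In particular, $S$ is nonempty. Each member satisfies

$$W_v\ge\frac{\varepsilon\gamma h(v)}2\ge\frac{\eta\sqrt{ak}}{50}\ge\frac{\eta\sqrt{\sigma^\star}}{87},\qquad\frac{W_v^2}{d_S(v)}\ge\frac{\eta\varepsilon^2\gamma h(v)}{28k}\ge\frac{\eta^2}{28\cdot625\,\gamma}.$$

The last quantity exceeds $C_0\log n$ when $c_1$ is small.

(b) Let $D\le1/(10\varepsilon^2)$, so that $\delta\sqrt{2D}\le1$. Since $\alpha_v\le1/2$,

$$z_v\le10\,\mathrm e\,\varepsilon^2\gamma^2w_v^2\le\frac{k\,w_v^2}{22a}.$$

Choose $\theta=k/4$ on $X$, $\theta=1$ on $Y$, and $\theta=0$ elsewhere. At a node of $X$, the left side of (4) is at most $\mathrm ek/22\le k/4$. At a node $y\in Y$, it is at most

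$$\frac{k\mu}{22a}\,h(y)\,\mathrm e^{k/4}\le\frac{4\mathrm e}{22}\,k\,\mathrm e^{-k/4}\le\frac{16}{22}<1.$$

So Lemma 3 applies. Finally, for every $v$,

$$\frac{\alpha_v\mathrm e^{\theta_v}}{1-\alpha_v}\le2\gamma\max\{\mathrm e,\ 4\mathrm e^{1-3k/4}\}\le11\gamma\le\frac1{\log n}.\qquad∎$$

This ring may leave some of its internal edges unbiased. If all internal edges must have the same law, as in [8], we obtain the following slightly weaker bound.

**Corollary 1.** *There are absolute constants $c,C>0$ with the following property. Let $G$ be any graph, let $0<\varepsilon\le1/2$, and suppose that*

$$C\varepsilon^{-1}\log n\le W\le c\,\mathrm e^{-2\varepsilon\sqrt D}\sqrt{\rho^\star}/\log n.$$

*Then $G$ has a random ring, with the same law of bias $\varepsilon$ on all internal edges, that is hidden from degree $D$. Whp it is nonempty and significant, and all its surpluses are at least $W$.*

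*Proof.* By [13, Theorem 1.5], there is a constant $C'$ such that, for $r\le n/2$, every $n$-node graph of average degree at least $C'r\log(n/r)$ has an $r$-regular subgraph. Apply this to a densest subgraph of $G$. We get an $r$-regular subgraph on a set $T$, with $r=\Omega(\rho^\star/\log n)$.

At most $|T|/4$ nodes of $T$ have $d_T(v)>8\rho^\star$. Removing them leaves at least $r|T|/4$ edges. So $G$ has an induced subgraph $H$ with all degrees in $[r/4,\,8\rho^\star]$.

On $V(H)$, take $\theta_v=1$ and $\alpha_v=8W/(\varepsilon r)=O(W^2/\rho^\star)=O(\log^{-2}n)$, and take both to be zero elsewhere. The left side of (4) is $O(\mathrm e^{\varepsilon\sqrt{10D}}W^2\rho^\star/r^2)=O(c^2)$. So Lemma 3 applies for small $c$. By (1), whp every node of $H$ has at least $W/\varepsilon\ge C\varepsilon^{-2}\log n$ neighbors in $S$, which gives the remaining claims. ∎

For constant $\varepsilon$ and $D=o(\log^2n)$, the corollary allows $W=\sqrt{\rho^\star}/n^{o(1)}$. Theorem 2 recovers all such rings once $W\ge C\sqrt{\rho^\star\log n}$.

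### 4.3 Worst-case digits

We finally drop the random model. Let $\Delta_i(T)$ be the sum of $\mathbf 1[Z_e=i]-p_i$ over the edges induced by $T$. For $e(T)\ge1$, the average $\chi^2$ statistic of [6] is

$$\psi(T)=\sum_{i=1}^9\frac{\Delta_i(T)^2}{p_i\,e(T)\,|T|}.$$

**Theorem 4.** *The maximum of $\psi$ can be approximated within $O(\sqrt n\log n)$ in polynomial time. For every fixed $\zeta>0$, it cannot be approximated within $n^{1/2-\zeta}$ in polynomial time unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*Proof.* *Upper bound.* For each digit $i$, form the symmetric matrix with entries $\mathbf 1[Z_{uv}=i]-p_i$ on edges and zeros elsewhere. Let $A$ be the one with the largest spectral norm $\lambda$, and let $\Delta$ denote the corresponding $\Delta_i$. Since $|\Delta_i(T)|\le\min\{e(T),\lambda|T|\}$ for all $i$, we have $\max\psi=O(\lambda)$.

Compute a unit vector $z$ with $|z^\top Az|\ge\lambda/2$. We round it by level sets, in the spirit of [3]. The positive and negative parts of $z$ are each an integral $\int\mathbf 1_{P_t}\,dt$ of indicators of level sets. By Cauchy–Schwarz, $\int\sqrt{|P_t|}\,dt\le\sqrt{1+\log n}$. Hence some level sets $P,Q$ with $|P|\le|Q|$ satisfy

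$$|\mathbf 1_P^\top A\mathbf 1_Q|=\Omega\big(\lambda\sqrt{|P||Q|}/\log n\big).$$

Let $Q'$ consist of the $|P|$ nodes of $Q$ that contribute most in the direction of this sum. Then $|\mathbf 1_P^\top A\mathbf 1_{Q'}|=\Omega(\lambda|P|^{3/2}/(\sqrt n\log n))$. Moreover,

$$\mathbf 1_P^\top A\mathbf 1_{Q'}=\Delta(P\cup Q')+\Delta(P\cap Q')-\Delta(P\setminus Q')-\Delta(Q'\setminus P).$$

Each of these four sets $T$ has $e(T)|T|\le4|P|^3$. So one of them has $\psi(T)=\Omega(\lambda^2/(n\log^2n))$. Any single edge has $\psi\ge1$. The better of these two solutions achieves at least their geometric mean, which is $\Omega(\lambda/(\sqrt n\log n))$.

*Lower bound.* We may assume $\zeta<1/2$. It is NP-hard to decide whether an $N$-node graph $\Gamma$ has clique number $\omega\ge N^{1-\zeta/2}$ or $\omega\le N^{\zeta/2}$ [11, 22].

Replace each node of $\Gamma$ by a block of $N$ nodes, so that $n=N^2$. Two nodes whose blocks are adjacent in $\Gamma$ are joined with probability $1/N$ by a *loaded* edge, which carries digit 9. Every other pair, including pairs within a block, is joined by a *fair* edge with an independent Benford digit.

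By Hoeffding's inequality, (1) and a union bound, whp every set $T$ satisfies the following:

- the fair edges contribute at most $\sqrt{2e(T)|T|\log n}$ in absolute value to each $\Delta_i(T)$;
- the number $M(T)$ of loaded edges in $T$ is at most $|T|^2/N+4|T|\log n$.

Suppose that $\Gamma$ has a clique of size $s=\lceil N^{1-\zeta/2}\rceil$, and let $T$ be the union of its blocks. Then $|T|=sN$, and whp $M(T)=\Theta(s^2N)$ and $e(T)=O(sN^2)$. Hence $\Delta_9(T)=\Omega(s^2N)$, and $\psi(T)=\Omega(s^2/N)=\Omega(N^{1-\zeta})$.

Suppose instead that $\omega\le N^{\zeta/2}$. For every $T$,

$$\psi(T)=O\Big(\log n+\frac{M(T)^2}{e(T)|T|}\Big).$$

If $M(T)\le8|T|\log n$, then the second term is at most $8\log n$, because $M(T)\le e(T)$. Otherwise, $M(T)\le2|T|^2/N$ and $|T|\ge2\omega$. The fair edges form a graph with independence number $\omega$, so Turán's theorem gives $e(T)\ge|T|^2/(4\omega)$. The second term is then at most $16\omega|T|/N^2\le16\omega$.

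The two cases are separated by a factor $\Omega(N^{1-3\zeta/2})$. For large $N$, this exceeds $n^{1/2-\zeta}$. ∎

## 5 Conclusion

The surplus needed to recover a significant AntiBenford ring is the square root of the skew core number of the network. A constant factor above this scale, near-linear time suffices on every graph. A constant factor below it, low-degree polynomials fail on that same graph, provided $\sigma^\star\ge C\log^4n$. Thus peeling, the basic tool of dense subgraph discovery, also measures how well a network can conceal an anomaly.

Three questions remain. What is the threshold when members may camouflage themselves by biasing their payments to outsiders? How should $\sigma$ be defined when a pair of accounts may transact many times? Can the hardness in Theorem 3 be derived, for every graph, from a standard complexity assumption?

## References

[1] F. Agrimonti, M. Bressan, T. d'Orsi. On finding randomly planted cliques in arbitrary graphs. arXiv:2505.06725, 2025.

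[2] N. Alon, M. Krivelevich, B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 1998.

[3] Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 2006.

[4] R.-D. Buhai, J.-T. Hsieh, A. Jain, P. K. Kothari. The quasi-polynomial low-degree conjecture is false. *FOCS*, 2025.

[5] M. Charikar. Greedy approximation algorithms for finding dense components in a graph. *APPROX*, 2000.

[6] T. Chen, C. E. Tsourakakis. AntiBenford subgraphs: Unsupervised anomaly detection in financial networks. arXiv:2205.13426, 2022.

[7] Y. Dekel, O. Gurel-Gurevich, Y. Peres. Finding hidden cliques in linear time with high probability. *Combinatorics, Probability and Computing*, 2014.

[8] Y. Deshpande, A. Montanari. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. *Foundations of Computational Mathematics*, 2015.

[9] B. Hajek, Y. Wu, J. Xu. Submatrix localization via message passing. arXiv:1510.09219, 2015.

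[10] B. Hooi, H. A. Song, A. Beutel, N. Shah, K. Shin, C. Faloutsos. FRAUDAR: Bounding graph fraud in the face of camouflage. *KDD*, 2016.

[11] J. Håstad. Clique is hard to approximate within $n^{1-\varepsilon}$. *Acta Mathematica*, 1999.

[12] W. Huleihel. Recovery of planted subgraphs. arXiv:2607.00897, 2026.

[13] D. Chakraborti, O. Janzer, A. Methuku, R. Montgomery. Regular subgraphs at every density. arXiv:2411.11785, 2024.

[14] R. Kotecký, D. Preiss. Cluster expansion for abstract polymer models. *Communications in Mathematical Physics*, 1986.

[15] B. Liu, L. Yuan, X. Lin, L. Qin, W. Zhang, J. Zhou. Efficient $(\alpha,\beta)$-core computation: An index-based approach. *WWW*, 2019.

[16] C. Ma, Y. Fang, R. Cheng, L. V. S. Lakshmanan, W. Zhang, X. Lin. Efficient algorithms for densest subgraph discovery on large directed graphs. *SIGMOD*, 2020.

[17] J. Mardia, K. A. Verchand, A. S. Wein. Low-degree phase transitions for detecting a planted clique in sublinear time. arXiv:2402.05451, 2024.

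[18] L. Pyber. Regular subgraphs of dense graphs. *Combinatorica*, 1985.

[19] T. Schramm, A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.

[20] Y. Sohn, A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407, 2025.

[21] C. E. Tsourakakis, T. Chen, N. Kakimura, J. Pachocki. Novel dense subgraph discovery primitives: Risk aversion and exclusion queries. *ECML PKDD*, 2019.

[22] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 2007.
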